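# A Logarithmic Lower Bound on Evidence Updates for Approximate Queries in Causal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Delcher, Grove, Kasif and Pearl showed that a causal tree with $N$ nodes and bounded domains can absorb evidence and answer queries in $O(\log N)$ time each. We show that their update time is optimal even for very rough answers. Suppose that a query asks only for the belief at the root, may take time $N^{1-\epsilon}$, may have any fixed additive error below $1/2$, and may fail with probability $1/3$. Then updates still need $\Omega(\epsilon^2\log N)$ amortized time. The bound is unconditional, in the cell-probe model with $\Theta(\log N)$-bit cells and free preprocessing. It holds on suitable trees of unbounded degree whose edges all carry the same $2\times2$ matrix, which can be any fixed positive stochastic matrix with distinct rows. We prove the same bound for filtering in one fixed hidden Markov model, whose tables contain zeros.

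## 1 INTRODUCTION

A probabilistic network that receives a stream of observations must divide its work between absorbing evidence and answering queries. In a causal tree with $N$ nodes and bounded domains, one can record each observation in constant time and run the linear-time algorithm of [Pea88] for each query. Delcher, Grove, Kasif and Pearl [DGKP95] use tree contraction to bring queries down to $O(\log N)$ time, but each observation then costs $O(\log N)$ as well. Later structures handle more general models or adapt to the shape of the tree [AIMS08, HPV12]. In the worst case they too pay a logarithmic price per update.

There are good reasons to hope that this price can be avoided. Observations may be far more frequent than queries, so that a query time of $N^{0.99}$ would be acceptable. A user seldom needs more than a digit or two of a belief. And when no conditional probability is near 0 or 1, the influence of an observation decays exponentially with distance. In this paper we show that all of these concessions together, along with randomization, amortization and unlimited preprocessing, save at most a constant factor in the worst case.

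Section 2 describes the cost model and states the results. Section 3 proves a lower bound for an abstract problem, in which a sum of quadratic forms must be compared *approximately* with a threshold. Section 4 embeds this problem in a tree of binary variables, of unbounded degree, with one prescribed positive matrix on every edge. This is our main result. It covers, for instance, the Ising model on trees at every fixed finite positive temperature. Section 5 embeds the problem in a chain, using tables that contain zeros.

Our techniques build on earlier lower bounds for dynamic data structures. Fredman and Saks [FS89] and Pătraşcu and Demaine [PD06] proved bounds of $\Omega(\log N/\log\log N)$ and $\Omega(\log N)$ for partial sums; see [FMS97, AWY18] for products in monoids and groups. The partial-sum bounds constrain the slower of the two operations, and are consistent with constant update time and query time $N^{0.01}$. Closest to our work are Pătraşcu and Thorup [PT11], on connectivity with zero error, and Yu [Yu16], on interval union with a constant probability of error. They showed for those problems that update time $o(\log N)$ forces query time $N^{1-o(1)}$. We use their framework.

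There is an important difference, however. All of those problems have exact, discrete answers. In a tree with a fixed positive edge matrix, one update moves the log-odds at the root by only $O(1)$, and an approximate answer does not reveal its low-order digits. Nevertheless, we must show that the data structure has to keep track of $\Omega(\log N)$ bits about a typical update. Our main tool for this is a bound on exponential sums at very low frequencies (Lemma 6). We know of no earlier superconstant lower bound for a fixed positive edge matrix and constant additive error.

## 2 CAUSAL TREES AND THE COST MODEL

A causal tree is a rooted tree of random variables, with a prior at the root and a stochastic matrix on each edge. As in [DGKP95], the leaves are observed. An **update** sets the observed value of one leaf. A **query** asks for the posterior probability of a value of a node. In our lower bounds the network never changes, and every query asks about the same value of the same node.

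We use the cell-probe model [Yao81]. Memory consists of $2^w$ cells of $w$ bits, where $\log N\le w=O(\log N)$. Logarithms are to base 2 unless written $\ln$. The data structure has a random string, and its initial memory may be any function of this string, the network and the initial evidence. An operation knows the network, the random string, its own arguments and its position in the sequence of operations. It learns everything else by probing (reading and possibly rewriting) cells. Only probes are counted, so the lower bounds apply to a word RAM with any instruction set.

The data structure has **amortized times** $t_u,t_q$ if every fixed sequence of $U$ updates and $V$ queries takes at most $Ut_u+Vt_q+C_0$ probes in expectation. The term $C_0$ may depend arbitrarily on the network. The structure is **$\delta$-accurate** if, in every fixed sequence whose evidence always has positive probability, each query is answered to within additive error $\delta$ with probability at least $2/3$. Errors on different queries may be correlated. Since the constant answer $1/2$ is $\frac12$-accurate, we need $\delta<1/2$.

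**Theorem 1:** Let $M$ be a $2\times 2$ stochastic matrix with positive entries and distinct rows, and let $\delta<1/2$. There is a constant $c>0$ such that the following holds for every $\epsilon\in(0,1)$ and all sufficiently large $N$. There is a causal tree with at most $N$ nodes, depth $O(\log N)$, unrestricted degrees, a uniform prior, and $M$ on every edge, on which every $\delta$-accurate data structure for root queries with $t_q\le N^{1-\epsilon}$ has
$$t_u\ \ge\ c\,\epsilon^2\log N .$$

**Theorem 2:** There is a time-homogeneous hidden Markov model with 156 states and 32 symbols, some of whose table entries are zero, and a constant $c>0$ with the following property. Let $\delta<1/2$ and $\epsilon\in(0,1)$, and let $N$ be sufficiently large. On observation sequences of length $N$, every $\delta$-accurate data structure for queries about the last hidden state with $t_q\le N^{1-\epsilon}$ has $t_u\ge c\,\epsilon^2\log N$.

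In both theorems $c$ may also depend on the constant in $w=O(\log N)$.

For fixed $\epsilon$, these bounds are attained on a word RAM by the algorithm of [DGKP95], after high degrees have been removed with copy nodes. It suffices to run that algorithm on floating-point numbers of $O(\log N)$ bits. Apart from the final normalization it only adds and multiplies nonnegative numbers, and it recomputes each stored matrix from current values. Each term of an answer therefore passes through only polynomially many roundings, and the relative error can be made at most $1/N$.

### 2.1 A SIMPLE LAZY APPROACH

It is helpful to see first what slow queries do buy. Suppose that we stop the contraction of [DGKP95] after $i$ rounds, when $O(N/2^i)$ nodes remain. An update repairs one matrix per round. A query runs the standard algorithm on the remaining tree and then descends through the $i$ rounds. Taking $i=\epsilon\log N$ gives $t_q=O(N^{1-\epsilon})$ and $t_u=O(\epsilon\log N)$.

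One might try to do better by linearizing. If the observations are weak, then to first order the log-odds at the root is a weighted sum of them, and a single counter can maintain this sum. In our construction the first-order terms cancel. What remains in each small subtree is a quadratic form that couples observations at every scale. Its effect on the root is tiny, but a large number of such subtrees together decide which value of the root is more probable.

## 3 A THRESHOLD PROBLEM

Fix an integer $\gamma\ge1$ and a real $\Delta>0$. In this section, hidden constants depend only on these two numbers. Let $\ell$ be a sufficiently large power of two, and put
$$D=\ell^{\gamma+5},\qquad E=\ell^{\gamma+1}D=\ell^{2\gamma+6}.$$
We write $[D]$ for $\{0,\dots,D-1\}$. Let
$$Q(a)=\sum_{1\le s\le t\le \ell}G_{st}\,a_sa_t$$
be a quadratic form with integer coefficients $0\le G_{st}\le\ell^\gamma$, and put $G_{ts}=G_{st}$. Note that $0\le Q(a)\le E^2$ for $a\in[D]^\ell$.

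For a power of two $m\le \ell/2$, divide $\{1,\dots,\ell\}$ into $m$ equal consecutive blocks. An **alternating choice** consists of a position $s_b$ in the left half and a position $t_b$ in the right half of each block $b$. We call $Q$ **nondegenerate** if the $m\times m$ matrix $(G_{s_bt_{b'}})$ is nonsingular for every such $m$ and every alternating choice.

Let $Q$ be nondegenerate. Suppose that an integer $n$, a real $\kappa$ and a function $\psi:[D]^\ell\to\mathbb R$ satisfy
$$n\ge E^{100},\qquad E^{11}\le\kappa\sqrt n\le E^{12},\qquad |\psi(a)-\kappa Q(a)|\le\kappa E^{-13}\ \text{ for all }a. \tag{1}$$

The **threshold problem** is to maintain vectors $a^1,\dots,a^n\in[D]^\ell$ and an integer $j\in[-n,n]$, all initially zero. An update changes one entry of one vector, or changes $j$ by one. It is given both the old and the new value. Put
$$F=\sum_{i=1}^n\psi(a^i).$$
A query returns $+1$ or $-1$. Whenever $|F-j|\ge\Delta$, it must return the sign of $F-j$ with probability at least $2/3$.

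**Theorem 3:** If $w\ge\log\ell$, the amortized times of any data structure for the threshold problem satisfy
$$5t_u+\frac{3E^{15}}{n}\,t_q\ \ge\ \frac{(\log\ell)^2}{96\,w}.$$

The proof occupies Sections 3.1 to 3.5.

### 3.1 THE HARD SEQUENCE

Put $\Lambda=E^{15}$. A **phase** consists of rounds $r=0,\dots,\ell-1$. Let $\mathrm{rev}(r)$ be the number obtained by reversing the $\log\ell$ bits of $r$. Round $r$ has two steps.

1. In each of the $n$ vectors, set entry $\mathrm{rev}(r)+1$ to an independent uniform element of $[D]$.

2. Let $\mu_r$ be an integer nearest to the unconditional expectation of $F$ at this point. Move $j$ to $\mu_r-\Lambda$. Then raise it one step at a time to $\mu_r+\Lambda$, making a query at each of these $2\Lambda+1$ values.

After the last round, all entries and $j$ are reset to zero. The operations in step 2 do not depend on the random entries, so they tell the data structure nothing.

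By (1), $|F|\le2E^{14}\sqrt n$, and so $|\mu_r|+\Lambda\le n/2$. A phase therefore has at most $5\ell n$ updates and at most $3\ell\Lambda$ queries.

Consider one round. Define
$$\tilde F=\kappa\sum_iQ(a^i)+e,$$
where the constant $e$ is chosen so that $\mathbb E\tilde F=\mathbb EF$. Let $\sigma(j)$ be the answer given at threshold $j$ in this round, with $\sigma(j)=0$ for integers outside the sweep. Extend $\sigma$ to the real line by linear interpolation, and put
$$\chi_\sigma(z)=\sigma(z-\Delta-2)-\sigma(z+\Delta+2).$$
Thus $|\chi_\sigma|\le2$. The quantity $\chi_\sigma(\tilde F)$ measures whether the answers change sign in the right place.

**Lemma 4:** In every round, $\mathbb E\,\chi_\sigma(\tilde F)\ge 2/3-O(E^{-2})$. The expectation is over the entries and the random string.

**Proof:** The $n$ vectors are independent, so (1) gives
$$\mathrm{Var}(F-\tilde F)\le n\kappa^2E^{-26}\le E^{-2},\qquad \mathrm{Var}\,F\le 4n\kappa^2E^4\le4E^{28}.$$
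By Chebyshev's inequality, with probability $1-O(E^{-2})$ we have both $|F-\tilde F|\le1$ and $|F-\mathbb EF|\le\Lambda/2$. Fix an operation sequence for which these hold.

Then $\sigma(\tilde F-\Delta-2)$ is a convex combination, with fixed weights, of answers at thresholds $j\le F-\Delta$ inside the sweep. Each of these answers has expectation at least $1/3$ over the random string. In the same way, $\sigma(\tilde F+\Delta+2)$ has expectation at most $-1/3$. ∎

### 3.2 FROM PROBES TO RECTANGLES

Build a complete binary tree over the rounds of a phase. Each internal node corresponds to an interval $I$ of $2m$ rounds. The rounds of $I$ share their high-order bits, and the next bit distinguishes the two halves of $I$. It follows, on reversing the bits, that the positions $s_1,\dots,s_m$ set in the first half and the positions $t_1,\dots,t_m$ set in the second half form an alternating choice.

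Put $L=mn$. Let $x\in[D]^L$ list the entries chosen in the first half, and let $y\in[D]^L$ list those chosen in the second half. The operations of the first half depend only on $x$, and those of the second half only on $y$. Let $P$ and $P'$ be the sets of cells probed in the two halves. From now on $\sigma$ and $\tilde F$ refer to the last round of $I$. Define
$$\mathrm{cost}(I)=|P|+|P'|+w\,|P\cap P'|,\qquad B_I=\tfrac16L\log\ell .$$

Fix the random string and all entries chosen before $I$, including those of earlier phases. This fixes the memory at the start of $I$. Call a pair $(x,y)$ **cheap** if $\mathrm{cost}(I)\le B_I$. A **rectangle** is a set $A\times A'$ with $A,A'\subseteq[D]^L$.

**Lemma 5:** There is a finite family of rectangles $R$, with weights $\omega_R\ge0$, such that:

1. the answer sequence $\sigma$ is constant on each $R$;
2. $\sum_{R\ni(x,y)}\omega_R$ is 1 if $(x,y)$ is cheap, and 0 otherwise;
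3. $\sum_R\omega_R\le\ell^L$.

**Proof:** The *record* of a pair $(x,y)$ consists of the set $T=P\cap P'$, the contents of $T$ at the midpoint of $I$, the sizes $n_1=|P\setminus T|$ and $n_2=|P'\setminus T|$, and $\sigma$. The record determines whether the pair is cheap. The number of records of cheap pairs is at most
$$(2^{2w}+1)^{B_I/w}\,(B_I+1)^2\,2^{2\Lambda+1}\le2^{5B_I},$$
because $B_I\ge E^{100}/6$.

For each such record and each set $Z$ of addresses, define a rectangle $A\times A'$ as follows.

- We put $x$ in $A$ if the first half, run on $x$, probes all of $T$, leaves the recorded contents there, and probes exactly $n_1$ other cells, all in $Z$.
- To test $y$, take the memory at the start of $I$, overwrite $T$ with the recorded contents, and run the second half on $y$. We put $y$ in $A'$ if this simulated run halts with the recorded answers, probes all of $T$, and probes exactly $n_2$ other cells, none in $Z$.

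Suppose that $(x,y)\in A\times A'$. The memory used for the simulation agrees with the true midpoint memory outside $P\setminus T$, and the simulation never probes $P\setminus T$. So the simulated run is the true run, and the record is the true record of $(x,y)$. This proves property 1, and shows that every pair in the rectangle is cheap.

Conversely, take a cheap pair together with its true record. The true second half never probes $P\setminus T$, so again it coincides with the simulation. The pair therefore lies in the rectangle exactly when $Z$ contains $P\setminus T$ and avoids $P'\setminus T$. These two sets are disjoint, so for a uniformly random $Z$ this has probability $2^{-n_1-n_2}$.

Give the rectangle the weight $2^{n_1+n_2}\Pr[Z]$. Property 2 follows. Each record contributes total weight $2^{n_1+n_2}\le2^{B_I}$, so the sum of all weights is at most $2^{6B_I}=\ell^L$. ∎

We note that the bit-reversal order and the tree over time come from [PD06]. Separating the two sets of probed cells at a cost of $O(1)$ bits per cell is the idea of [PT11], and Yu [Yu16] made that simulation unambiguous in order to tolerate errors. Lemma 5 restates these ideas as a fractional partition, in the sense of [JK10].

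### 3.3 AN EXPONENTIAL SUM

We must next show that $\tilde F$ is spread out smoothly on every large rectangle. The following lemma bounds the characteristic function of an inner product. It is useful even when the frequency $\phi$ is so small that the matrix $(e^{\mathrm i\phi ab})_{a,b\in[E]}$ is almost constant.

**Lemma 6:** Let $E\ge2$ be an integer, let $0<|\phi|\le\pi/E^2$, and put $q=80E^4\ln E/\phi^2$. Let $A,A'\subseteq[E]^L$ be nonempty, and let $u:A\to\mathbb C$ and $v:A'\to\mathbb C$ have modulus at most 1. Then
$$\frac1{|A||A'|}\left|\sum_{x\in A,\ y\in A'}u(x)v(y)e^{\mathrm i\phi\langle x,y\rangle}\right|\ \le\ \left(\frac{(3E)^L}{|A||A'|}\right)^{1/q}.$$

**Proof:** Define $p$ by $1/p+1/q=1$, so that $1<p\le2\le q$. All norms use counting measure. We first show that for all $u,v\in\mathbb C^E$,
$$\Big|\sum_{a,b\in[E]}u_av_be^{\mathrm i\phi ab}\Big|\le(3E)^{1/q}\,\|u\|_p\|v\|_p. \tag{2}$$

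Call the sum $S$, and normalize so that $\|u\|_1=\|v\|_1=1$. Then $|S|\le1$. Let $H(u)=-\sum_a|u_a|\ln|u_a|$. Jensen's inequality gives $\sum_a|u_a|^p\ge e^{-(p-1)H(u)}$, and hence
$$\|u\|_p\ge e^{-H(u)/q}\ge E^{-1/q}.$$
The same holds for $v$.

*Case 1:* One of the vectors, say $u$, has at most one entry of modulus at least $E^{-2}$. Then the entries other than the largest have total modulus at most $1/E$. So $H(u)\le\ln2+(\ln E)/E\le\ln3$. The right side of (2) is then at least 1, and (2) holds.

*Case 2:* There are $a\ne a'$ and $b\ne b'$ such that $u_a,u_{a'},v_b,v_{b'}$ all have modulus at least $E^{-2}$. We may assume $S\neq0$. Write
$$|S|=\sum_{s,t}|u_s||v_t|\cos\zeta_{st},\qquad \zeta_{st}=\arg u_s+\arg v_t+\phi st-\arg S .$$
We have
$$\zeta_{ab}-\zeta_{ab'}-\zeta_{a'b}+\zeta_{a'b'}=\phi(a-a')(b-b'),$$
and the modulus of the right side lies between $|\phi|$ and $\pi$. So one of these four angles is at distance at least $|\phi|/4$ from $2\pi\mathbb Z$. Since $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$, its cosine is at most $1-\phi^2/80$. Therefore
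$$|S|\le1-\frac{\phi^2}{80E^4}\le E^{-1/q}\le E^{1/q}\|u\|_p\|v\|_p .$$
This proves (2).

By duality, (2) says that the matrix $K=(e^{\mathrm i\phi ab})$ has norm at most $(3E)^{1/q}$ as a map from $\ell^p$ to $\ell^q$. Because $p\le q$, such norms are submultiplicative under tensor products. This step is standard (see [Bec75]), and we recall the argument. Let $K'$ be a second matrix, let $U$ be an array with rows $U_a$, and put $V_a=K'U_a$. Then
$$\|(K\otimes K')U\|_q\le\|K\|\Big(\sum_b\big(\sum_a|V_{ab}|^p\big)^{q/p}\Big)^{1/q}\le\|K\|\Big(\sum_a\|V_a\|_q^p\Big)^{1/p}\le\|K\|\,\|K'\|\,\|U\|_p,$$
where the middle step is Minkowski's inequality.

Thus $K^{\otimes L}$ has norm at most $(3E)^{L/q}$. The sum in the lemma consequently has modulus at most $(3E)^{L/q}(|A||A'|)^{1/p}$. Dividing by $|A||A'|$ gives the result. ∎

Anti-concentration of inner products on large rectangles is also the basis of the lower bounds for Gap-Hamming distance [CR12, She12]. Those results concern rectangles of density $2^{-O(L)}$, which in our accounting would give only a constant bound on $t_u$. We need density $\ell^{-2L}$, and Lemma 6 reaches it.

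### 3.4 LARGE RECTANGLES CANNOT LOCATE THE THRESHOLD

We return to the setting of Section 3.2, with the random string and the earlier entries fixed.

**Lemma 7:** Let $R=A\times A'$ be a rectangle with $|A||A'|\ge D^{2L}\ell^{-2L}$ on which $\sigma$ is constant. Then the average of $\chi_\sigma(\tilde F)$ over $R$ is $O(1/E)$ in absolute value.

**Proof:** Index the coordinates of $x$ and $y$ by a vector number $i$ and a block $b$. Define
$$\hat x_{i,b'}=\sum_bG_{s_bt_{b'}}\,x_{i,b}.$$
Then $\hat x\in[E]^L$, and the map $x\mapsto\hat x$ is injective because $Q$ is nondegenerate. Collecting the terms of $Q$ that involve both $x$ and $y$, we obtain
$$\tilde F=\kappa\langle\hat x,y\rangle+F_1(x)+F_2(y)$$
for some real functions $F_1$ and $F_2$.

Let $\Phi(\xi)$ be the average of $e^{\mathrm i\xi\tilde F}$ over $R$. Suppose that $E^{-8}\le|\xi|\le E^{16}$, and put $\phi=\kappa\xi$. By (1),
$$|\phi|\le E^{28}/\sqrt n\le\pi/E^2,\qquad L\phi^2\ge n\kappa^2E^{-16}\ge E^6 .$$
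Also
$$\frac{(3E)^L}{|A||A'|}\le\Big(\frac{3E\ell^2}{D^2}\Big)^L=\Big(\frac3{\ell^2}\Big)^L\le\ell^{-L}.$$
Apply Lemma 6 to the sets $\{\hat x:x\in A\}$ and $A'$, with $u=e^{\mathrm i\xi F_1}$ and $v=e^{\mathrm i\xi F_2}$. It gives
$$|\Phi(\xi)|\le\exp\Big(-\frac{L\phi^2\ln\ell}{80E^4\ln E}\Big)\le e^{-\Omega(E^2)}. \tag{3}$$

The interpolated function $\sigma$ is a signed sum of $2\Lambda+1$ translates of the tent function $\max(0,1-|z|)$. The Fourier transform of the tent function is at most $\min(1,4/\xi^2)$ in modulus. Hence
$$|\hat\chi_\sigma(\xi)|\le(2\Lambda+1)\cdot\min(1,4/\xi^2)\cdot2|\sin((\Delta+2)\xi)|=O\big(\Lambda\min(|\xi|,\xi^{-2})\big).$$
By Fourier inversion, the average we want is $\frac1{2\pi}\int\hat\chi_\sigma(\xi)\Phi(\xi)\,d\xi$. We split the integral into three ranges, using $|\Phi|\le1$ in the first two.

- The range $|\xi|<E^{-8}$ contributes $O(\Lambda E^{-16})=O(1/E)$.
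- The range $|\xi|>E^{16}$ also contributes $O(\Lambda E^{-16})=O(1/E)$.
- The remaining range contributes $O(\Lambda)e^{-\Omega(E^2)}$, by (3). ∎

### 3.5 COUNTING THE PROBES

**Proof of Theorem 3:** Fix an interval $I$, the random string, and the entries chosen before $I$. By Lemma 5, the contribution of the cheap pairs to $\mathbb E\chi_\sigma(\tilde F)$ is
$$\sum_R\omega_R\,\Pr[R]\ \mathbb E[\chi_\sigma(\tilde F)\mid R].$$
Rectangles with $\Pr[R]<\ell^{-2L}$ contribute at most $2\ell^{-L}$, by property 3. The others contribute $O(1/E)$ by Lemma 7, since $\sum_R\omega_R\Pr[R]\le1$.

Now average over the random string and the earlier entries, and compare with Lemma 4. We obtain
$$2/3-O(1/E)\le2\Pr[\mathrm{cost}(I)>B_I].$$
For large $\ell$ this implies $\mathbb E\,\mathrm{cost}(I)\ge B_I/4$. The tree over time has $\log\ell$ levels of internal nodes, and on each level the numbers $L$ sum to $\ell n/2$. So
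$$\sum_I\mathbb E\,\mathrm{cost}(I)\ge\frac{\ell n(\log\ell)^2}{48}.$$

Let $C$ be the number of probes in the phase. Each probe lies in at most $\log\ell$ intervals, so $\sum_I(|P|+|P'|)\le C\log\ell$. Next, charge each cell of $P\cap P'$ to its first probe in the second half of $I$. The preceding probe of that cell lies in the first half, so $I$ is the lowest common ancestor of the rounds of these two probes. No probe is charged twice, and so $\sum_I|P\cap P'|\le C$. It follows that $\sum_I\mathrm{cost}(I)\le2wC$, and
$$\mathbb E\,C\ge\frac{\ell n(\log\ell)^2}{96w}.$$

This holds for every phase in a sequence of independent phases. A phase has at most $5\ell n$ updates and $3\ell E^{15}$ queries. Letting the number of phases grow removes the additive term $C_0$, and the theorem follows. ∎

We use Theorem 3 with the following parameters. Given $\gamma$, $\epsilon$ and a large $N$, let $\ell$ be the largest power of two for which $E^{200}\le N^\epsilon$, and let
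$$n=\lfloor N/E^{60}\rfloor .$$
Then $n\ge E^{100}$ and $\log\ell=\Omega(\epsilon\log N)$.

Say that a network **realizes** a threshold problem if its evidence encodes the vectors and the threshold in such a way that:

1. each update of the threshold problem changes at most four observations, which are determined by the arguments of the update; and
2. the log-odds of the queried value is $\nu(F-j)+O(1)$, for a constant $\nu>0$.

**Corollary 8:** Suppose that a network realizes a threshold problem with these parameters. Then, for $\delta<1/2$ and large $N$, every $\delta$-accurate data structure for the network with $t_q\le N^{1-\epsilon}$ has $t_u=\Omega(\epsilon^2\log N)$.

**Proof:** There is a constant $\Delta$ such that the belief exceeds $1/2+\delta$ when $F-j\ge\Delta$, and is below $1/2-\delta$ when $F-j\le-\Delta$. Comparing the returned belief with $1/2$ therefore answers a threshold query. We carry out each threshold update by exactly four evidence updates, padding with updates that rewrite an observation that never changes. Since $E^{15}t_q/n=O(E^{-125})$, Theorem 3 gives $20t_u+o(1)\ge(\log\ell)^2/(96w)$. ∎

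## 4 TREES WITH ONE EDGE MATRIX

We now prove Theorem 1. Hidden constants in this section may depend on $M$.

Let $\alpha$ and $\beta$ be the probabilities that a child equals 1, given that its parent equals 1 and 0 respectively. We may assume that $\theta=\alpha-\beta>0$. Otherwise we build the tree for the matrix $M^2$, whose corresponding difference is $\theta^2$, and subdivide every edge.

The **field** of a node $X$ is $\ln(\lambda_X(1)/\lambda_X(0))$, where $\lambda_X$ is the likelihood of the evidence below $X$. It is the sum of the messages sent by the children of $X$. An unobserved child with field $h$ sends
$$f(h)=\ln\frac{\alpha e^h+1-\alpha}{\beta e^h+1-\beta}.$$
A leaf observed to be 1 sends $J_1=\ln(\alpha/\beta)>0$. A leaf observed to be 0 sends $J_0=\ln((1-\alpha)/(1-\beta))<0$. Because the prior is uniform, the field of the root is its log-odds.

Let $\mathrm{sg}(z)=1/(1+e^{-z})$, and define $z_1>z_0$ by $\mathrm{sg}(z_1)=\alpha$ and $\mathrm{sg}(z_0)=\beta$. Then
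$$f'(h)=\mathrm{sg}(h+z_1)-\mathrm{sg}(h+z_0).$$
This gives the following properties.

1. $f(0)=0$, $f'(0)=\theta$, and $0<f'\le\tau$, where $\tau=\max f'<1$.
2. $f'(h)=O(e^{-|h|})$, and $f''$ and $f'''$ are bounded.
3. On $h<-(z_0+z_1)/2$ we have $f''>0$, and $f'$ takes every value in $(0,\tau)$.

Choose an integer $\gamma\ge2$ such that $g=2^{1-\gamma}<\tau$. By property 3 there is a point $h^*$ with
$$f'(h^*)=g,\qquad c_2:=f''(h^*)/2>0 .$$
Take $\ell,D,E,n$ as in Corollary 8, and put $\eta=E^{-18}$.

### 4.1 BIASES AND SWITCHES

We first simulate external fields by small subtrees, a familiar device in the study of spin systems. Consider a path that ends in an observed leaf. Its message has the sign of the leaf's message. Each additional edge multiplies the message by a factor between a positive constant and $\tau$. So there are paths of length $O(\log E)$ that send a message of either sign, with modulus between $\Omega(\eta^3)$ and $\eta^3$.

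By attaching copies of such a path to a node, we can add any prescribed number $y$ to its field, with error at most $\eta^3$. This takes $O((1+|y|\eta^{-3})\log E)$ nodes. We call $y$ the **bias** of the node. The observations on these paths never change. We first treat all biases as exact, and account for their errors afterwards.

A **switch** is a node with a bias $y$ and one further child, which is a leaf. Changing that leaf from 0 to 1 raises the message of the switch by
$$f(y+J_1)-f(y+J_0).$$
This quantity is continuous in $y$, is a positive constant at $y=0$, and is $O(e^{-y})$ for $y\ge0$. So for each $a\in\{1,\dots,D-1\}$ there is a bias $y=O(\log E)$ for which it equals $\eta a$. We call the result a switch of strength $a$.

### 4.2 A QUADRATIC FORM FROM A BINARY TREE

A **positive window** is a complete binary tree whose $\ell$ bottom nodes are called *sites*. Each site has $D-1$ switches as children, one of each strength, and their leaves are initially 0. Every node of the binary tree is given the bias that makes its initial field equal to $h^*$. These biases are $O(D)$.

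To represent $a\in[D]^\ell$, we flip the leaf of the switch of strength $a_s$ at each site $s$ with $a_s\ne0$. Site $s$ then has field $h^*+\eta a_s$. A **negative window** is built in the same way, except that the switch leaves are initially 1. Its site $s$ has field $h^*-\eta a_s$.

For a node $X$ of the binary tree, let $d(X)$ be its depth in the window, let $S_X$ be the sum of the $a_s$ over the sites in its subtree, and let $h^*+e_X$ be its field. Put $\rho=\eta\ell D$. Since $|f'|\le1$, we have $|e_X|\le\eta S_X\le\rho$. Taylor's theorem gives
$$f(h^*+e_X)-f(h^*)=g\,e_X+c_2e_X^2+O(\rho^3). \tag{4}$$

If $X$ is not a site, then $e_X$ is the sum of the left side of (4) over the two children of $X$. Unrolling this recurrence over the fewer than $2\ell$ nodes below $X$ gives
$$e_X=\pm\eta\,g^{\log\ell-d(X)}S_X+O(\ell\rho^2),$$
where the sign is that of the window. Hence
$$e_X^2=\eta^2g^{2\log\ell-2d(X)}S_X^2+O(\ell\rho^3).$$
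We now unroll (4) from the top of the window, this time keeping the quadratic terms. The message sent by the top node is
$$\begin{aligned}
&f(h^*)\pm\eta g^{1+\log\ell}\sum_sa_s+\sum_Xg^{d(X)}\big(c_2e_X^2+O(\rho^3)\big)\\
&\qquad=f(h^*)\pm\eta g^{1+\log\ell}\sum_sa_s+c_2\eta^2g^{2\log\ell}\,Q(a)+O(\ell^2\rho^3),
\end{aligned}\tag{5}$$
where
$$Q(a)=\sum_Xg^{-d(X)}S_X^2 .$$

**Lemma 9:** This form $Q$ is nondegenerate, and its coefficients are integers in $[0,\ell^\gamma]$.

**Proof:** Since $1/g=2^{\gamma-1}\ge2$, the coefficients are nonnegative integers, each at most $2\sum_{d\le\log\ell}g^{-d}\le4\ell^{\gamma-1}\le\ell^\gamma$.

Take an alternating choice with $m$ blocks. The blocks correspond to the nodes of depth $\log m$. For a node $X$ of depth at most $\log m$, let $\mathbf 1_X\in\{0,1\}^m$ indicate the blocks in its subtree. No deeper node has both some $s_b$ and some $t_{b'}$ in its subtree. Hence
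$$(G_{s_bt_{b'}})=2\sum_{d(X)\le\log m}g^{-d(X)}\,\mathbf 1_X\mathbf 1_X^{\mathrm T}.$$
Every term is positive semidefinite, and the terms of depth $\log m$ add up to a positive multiple of the identity. So the matrix is positive definite. ∎

### 4.3 ASSEMBLING THE TREE

A **unit** is a node with bias $-2f(h^*)$ to which we attach one positive and one negative window, both representing the same vector $a$. The linear terms of (5) cancel, so the field of this node is
$$h(a)=\kappa_0Q(a)+O(\eta^3E^3),\qquad \kappa_0=2c_2\eta^2\ell^{2-2\gamma}.$$
This estimate also covers the errors in the biases. A unit has $O(\ell D)$ biased nodes, each bias is wrong by at most $\eta^3$, and $|f'|\le1$. Since $\kappa_0=\Omega(\eta^2/E)$, we have
$$h(a)/\kappa_0=Q(a)+O(E^{-14}),\qquad h(a)=O(\eta^2E^2).$$

We join $n$ units to the root, each by its own path of $d\ge1$ edges. We have $f(z)=\theta z(1+O(|z|))$ and $|f(z)|\le\tau|z|$. So for small $z$ the $d$-fold iterate of $f$ is $\theta^dz(1+O(|z|))$, uniformly in $d$.

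Put $\nu=J_1-J_0$, and let $\nu\psi(a)$ be the message that a unit representing $a$ delivers to the root. With $\kappa=\theta^d\kappa_0/\nu$, we obtain
$$\psi(a)/\kappa=Q(a)+O(E^{-14}).$$
At $d=1$ we have $\kappa\sqrt n=\Omega(E^{-37}\cdot E^{50})$, which exceeds $E^{12}$ for large $N$. Each further edge multiplies $\kappa$ by the constant $\theta$. So some $d=O(\log n)$ gives $E^{11}\le\kappa\sqrt n\le E^{12}$, and then all of (1) holds.

To represent the threshold, we attach $2n$ leaves directly to the root. The first $n+j$ of them are observed to be 0 and the rest to be 1. Together they send $n(J_0+J_1)-\nu j$. We cancel the term $n(J_0+J_1)$ to within $O(1)$ by attaching $O(n)$ further leaves with fixed observations. The log-odds at the root is now
$$\nu\Big(\sum_{i=1}^n\psi(a^i)-j\Big)+O(1).$$

Changing $j$ by one flips one leaf. Changing one entry of a vector flips at most two leaves in each of two windows. So the tree realizes the threshold problem.

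A unit has $O(\ell D\cdot D\eta^{-3}\log E)\le E^{57}$ nodes. The whole tree, even after subdivision, therefore has $O(n(E^{57}+\log n))$ nodes, which is at most $N$ for large $N$. Its depth is $O(\log N)$. Corollary 8 now gives Theorem 1. ∎

## 5 CHAINS

We turn to Theorem 2. The idea is to let the observations spell out a program, which the forward recursion of the hidden Markov model executes.

Consider a machine with five nonnegative registers $u,z,r_1,r_2,r_3$. Initially $u=z=1$ and the others are 0. An instruction adds one register to a different one, doubles a register, clears a register, or does nothing (NOP). There are 31 instructions. Each instruction $\iota$ acts on the vector of registers as a nonnegative matrix $A_\iota$ whose column sums are at most 2.

The hidden states are the 155 pairs (register, instruction), together with one absorbing dead state. From a state with register $i$, the chain moves to $(i',\iota)$ with probability $A_\iota(i',i)/62$, and to the dead state with the remaining probability. State $(i',\iota)$ emits the symbol $\iota$, and the dead state emits a 32nd symbol. Before the first observation, the state is uniform on $(u,\text{NOP})$ and $(z,\text{NOP})$.

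By induction on $t$, the probability of observing $\iota_1\cdots\iota_t$ and ending in $(i,\iota_t)$ equals the content of register $i$ after this program, divided by $2\cdot62^t$. Suppose that a program ends with NOP, leaves $r_1=r_2=r_3=0$, and leaves $u$ and $z$ positive. Then the posterior odds of the final state $(u,\text{NOP})$ are $u/z$.

Take $\gamma=1$ and
$$Q(a)=\sum_{s<t}s\,a_sa_t .$$

**Lemma 10:** This form $Q$ is nondegenerate.

**Proof:** An alternating choice satisfies $0<s_1<t_1<\dots<s_m<t_m$, and its matrix is $(\min(s_b,t_{b'}))$. Suppose that $\varphi(t)=\sum_bx_b\min(s_b,t)$ vanishes at every $t_{b'}$.

The function $\varphi$ is constant on $[s_m,\infty)$, so it vanishes there. It is linear on $[s_{m-1},s_m]$ with zeros at $t_{m-1}$ and $s_m$, so it vanishes there too. Continuing to the left, and using $\varphi(0)=0$ at the last step, we find that $\varphi$ vanishes on $[0,\infty)$. Its slope drops by $x_b$ at $s_b$, so $x=0$. ∎

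Take the parameters of Corollary 8. Choose a power of two $K$ such that $\kappa=1/(K\ln2)$ satisfies $E^{11}\le\kappa\sqrt n\le E^{12}$. A vector $a$ is represented by the following program, in which steps 1 and 2 are written out in turn for each $t=1,\dots,\ell$.

1. For each $v=1,\dots,D-1$: clear $r_3$ and add $r_1$ to it $v$ times. The next instruction adds $r_3$ to $r_2$ if $a_t=v$, and is NOP otherwise.

2. For each $v=1,\dots,D-1$: clear $r_3$ and add $u$ to it $tv$ times. The next instruction adds $r_3$ to $r_1$ if $a_t=v$, and is NOP otherwise.

3. After the last $t$: double each of $u$ and $z$ exactly $\log K$ times, add $r_2$ to $u$, and clear $r_1,r_2,r_3$.

After position $t$ we have $r_1=u\sum_{s\le t}sa_s$. Hence $r_2=uQ(a)$ when step 3 begins, and the program multiplies $u/z$ by $1+Q(a)/K$. Put $\psi(a)=\log(1+Q(a)/K)$. Then
$$|\psi(a)/\kappa-Q(a)|\le Q(a)^2/(2K)\le E^4\kappa\le E^{-34},$$
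so (1) holds.

We concatenate the programs for $a^1,\dots,a^n$ and append $n$ instructions for the threshold. The first $|j|$ of these double $z$ if $j>0$ and double $u$ if $j<0$. The others are NOP. The total length is $O(n(E^2+\log n))<N$, and we pad with NOPs to length $N$.

The final odds are $2^{F-j}$. Changing $j$ by one changes one symbol, and changing an entry changes at most four. Corollary 8 gives Theorem 2. ∎

Theorem 2 is closer to earlier work than Theorem 1 is. Tables with zeros can carry an exact count in the exponent of the odds, so exact problems such as the batch partial sums of [Yu16] offer another route to a bound of this kind. The bound proved there requires all answers to be correct simultaneously with probability 0.95. Our argument allows each approximate answer to fail with probability $1/3$.

## 6 CONCLUSION

We have shown that the logarithmic cost of absorbing evidence in [DGKP95] is inherent. A general method for causal trees with update time $o(\log N)$ must have query time $N^{1-o(1)}$, which is nearly the cost of solving the network from scratch. This is so even for binary variables, one fixed positive edge matrix, and constant additive error. Theorem 2 also separates approximate filtering in a fixed hidden Markov model from membership in a fixed regular language, which can be maintained in $O(\log N/\log\log N)$ time per operation [FMS97].

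The large degrees in Theorem 1 cannot be removed for every $M$. If each node has at most $b$ children and $b\tau<1$, then the top $O(1)$ levels determine the root belief to within any fixed positive $\delta$, and both operations take constant time. We do not know whether the lower bound holds, at constant error, for bounded degree and a fixed positive matrix with strong correlations. We also leave open the exact dependence on $\epsilon$. For query time $N^{1-\epsilon}$, the best update time lies between $\Omega(\epsilon^2\log N)$ and the $O(\epsilon\log N)$ of Section 2.1.

## References

[AIMS08] U. A. Acar, A. T. Ihler, R. Mettu and Ö. Sümer. Adaptive inference on general graphical models. *UAI*, 2008. arXiv:1206.3234.

[AWY18] J. Alman, J. R. Wang and H. Yu. Cell-probe lower bounds from online communication complexity. *STOC*, 2018. arXiv:1704.06185.

[Bec75] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics* 102, 1975.

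[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* 41, 2012.

[DGKP95] A. L. Delcher, A. Grove, S. Kasif and J. Pearl. Logarithmic-time updates and queries in probabilistic networks. *UAI*, 1995. arXiv:1408.1479.

[FMS97] G. S. Frandsen, P. B. Miltersen and S. Skyum. Dynamic word problems. *Journal of the ACM* 44, 1997.

[FS89] M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.

[HPV12] M. Herbster, S. Pasteris and F. Vitale. Online sum-product computation over trees. *NIPS*, 2012.

[JK10] R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.

[PD06] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing* 35, 2006.

[Pea88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

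[PT11] M. Pătraşcu and M. Thorup. Don't rush into a union: take time to find your roots. *STOC*, 2011. arXiv:1102.1783.

[She12] A. A. Sherstov. The communication complexity of gap Hamming distance. *Theory of Computing* 8, 2012.

[Yao81] A. C. Yao. Should tables be sorted? *Journal of the ACM* 28, 1981.

[Yu16] H. Yu. Cell-probe lower bounds for dynamic problems via a new communication model. *STOC*, 2016. arXiv:1512.01293.
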